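# A short proof of the minimax asymptotics for linear functionals with a regular modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear functional is estimated under squared error in Gaussian white noise, over a convex class whose modulus of continuity is regularly varying at zero. Cai and Low (2003) found the asymptotic minimax affine risk in this setting and showed that affine estimators are asymptotically minimax when the exponent of the modulus is 0 or 1. A short, self-contained proof of their theorem is given, using one separating hyperplane and the Cauchy–Schwarz inequality. The same argument yields their bias-variance tradeoffs.

*Key words and phrases.* Affine estimator, bias-variance tradeoff, linear functional, minimax risk, modulus of continuity, regular variation, white noise model.

## 1. Introduction

Consider the white noise model

$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad -1/2\le t\le 1/2, \tag{1}$$

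with $W$ a standard Brownian motion. The unknown $f$ belongs to a nonempty convex class $\mathcal F$ of square integrable functions. The goal is to estimate $Lf$, where $L$ is linear on the span of $\mathcal F$. The difficulty of the problem is measured by the modulus of continuity

$$\omega(\varepsilon)=\sup\{|Lg-Lf|:\ f,g\in\mathcal F,\ \|g-f\|_2\le\varepsilon\}. \tag{2}$$

An estimator is affine if it has the form $c+\int\psi\,dY$ with $c\in\mathbb R$ and $\psi\in L_2$. Let $R_A^\star(\sigma)$ and $R_N^\star(\sigma)$ denote the infimum of $\sup_{f\in\mathcal F}E_f(\hat L-Lf)^2$ over affine estimators and over all estimators, respectively.

The work of Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994) led to the exact formula

$$R_A^\star(\sigma)=\sup_{\varepsilon>0}\frac{\sigma^2\omega^2(\varepsilon)}{4\sigma^2+\varepsilon^2}, \tag{3}$$

obtained by reduction to a hardest one-dimensional subproblem. Low (1995) determined how maximum bias can be exchanged for maximum variance. For closed convex $\mathcal F$ and a regularly varying modulus, Cai and Low (2003) used these two results to find the asymptotic value of $R_A^\star(\sigma)$ as $\sigma\to0$, and also that of $R_N^\star(\sigma)$ when the exponent is 0 or 1. For exponents strictly between 0 and 1 they interchange the limit with the supremum in (3), using a tail estimate and uniform convergence on compact sets. The exponents 0 and 1 are treated separately, through Low's theorem.

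This note proves their theorem directly from the model. The simplification comes from never optimizing over $\varepsilon$ at a fixed noise level. Each $\varepsilon$ gives a lower bound on the risk and, through a separating hyperplane, an affine estimator. We take $\varepsilon=2\sigma x$, let $\sigma\to0$ with $x$ fixed, and choose $x$ only afterwards. Formula (3), least favorable subproblems and the interchange of limits are then unnecessary. Neither the concavity of $\omega$ nor the theory of regular variation is invoked, and $\mathcal F$ need not be closed.

The ingredients have earlier sources. In content, Lemmas 1 and 2 below are the two halves of the tradeoff in Low (1995); each is proved here in a few lines. The proof of Lemma 1 applies the inequality of Hammersley (1950) and Chapman and Robbins (1951) along a segment, as in Derumigny and Schmidt-Hieber (2023). The proof of Lemma 2 is a form of Smolyak's separation argument from optimal recovery; see Plaskota (1996) for noisy data and nonsymmetric classes. Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019) and Foucart and Paouris (2023) have used convex duality or Smolyak's theorem to show that affine rules are optimal up to constant factors. The link between the slope of $\omega$ and the bias and variance of affine rules appears in Donoho (1994) and Armstrong and Kolesár (2018). Our passage to the limit in that slope is the argument of the monotone density theorem [Bingham, Goldie and Teugels (1987)].

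Section 2 contains the proof of the main theorem, followed by the bias-variance tradeoffs. Section 3, which is not needed for the proofs, gives examples in which the hyperplane can be written down.

## 2. Minimax theory

For an estimator $\hat L$, denote its maximum absolute bias and maximum standard deviation by

$$B=\sup_{f\in\mathcal F}|E_f\hat L-Lf|,\qquad S=\sup_{f\in\mathcal F}(\operatorname{Var}_f\hat L)^{1/2}.$$

These are taken to be infinite if the required moments do not exist. The maximum risk is always at least $\max(B^2,S^2)$. An affine estimator has mean $c+\langle\psi,f\rangle$ and constant variance $\sigma^2\|\psi\|_2^2$, so its maximum risk equals $B^2+S^2$.

Two textbook facts will be used.

* *The Cameron–Martin formula.* Let $P_f$ be the law of $Y$ and let $\delta=\|g-f\|_2/\sigma$. Then $dP_g/dP_f=\exp(\delta Z-\delta^2/2)$, where $Z$ is standard normal under $P_f$.
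* *The separation theorem* [Rudin (1991), Theorem 3.4(a)]. If $G$ and $U$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, there is a continuous linear functional $\Phi$ with $\Phi(p)<\Phi(q)$ for all $p\in G$ and $q\in U$.

### 2.1. Regular modulus and minimax affine risk

**Definition 1.** The modulus is *regular with exponent* $r\in[0,1]$ if it is positive and finite for all small $\varepsilon>0$ and

$$\lim_{\varepsilon\to0}\frac{\omega(x\varepsilon)}{\omega(\varepsilon)}=x^r\qquad\text{for every }x>0. \tag{4}$$

Remark 1 below shows that the limits in (4) must have this form whenever they all exist. Put $\kappa_r=r^r(1-r)^{1-r}$, with $\kappa_0=\kappa_1=1$.

**Theorem 1** [Cai and Low (2003)]. *In model (1), let $\mathcal F$ be convex and let $\omega$ be regular with exponent $r\in[0,1]$. Then, as $\sigma\to0$,*

$$R_A^\star(\sigma)=\tfrac14\kappa_r\,\omega^2(2\sigma)(1+o(1)). \tag{5}$$

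*If $r=0$ or $r=1$, then also*

$$R_A^\star(\sigma)=R_N^\star(\sigma)(1+o(1)). \tag{6}$$

The proof uses one inequality, valid for all estimators, and an affine estimator that attains it. Neither requires regularity.

**Lemma 1.** *For every estimator and every $\varepsilon>0$,*

$$\omega(\varepsilon)\le 2B+\frac{\varepsilon}{\sigma}S. \tag{7}$$

**Proof.** We may assume that $B$ and $S$ are finite. Let $f,g\in\mathcal F$ and $\delta=\|g-f\|_2/\sigma$. Under $P_f$, the likelihood ratio $\Lambda=dP_g/dP_f$ has mean 1 and variance $e^{\delta^2}-1$. By the Cauchy–Schwarz inequality,

$$|E_g\hat L-E_f\hat L|=|\operatorname{Cov}_f(\hat L,\Lambda)|\le S\,(e^{\delta^2}-1)^{1/2}.$$

The segment from $f$ to $g$ lies in $\mathcal F$. Cut it into $n$ equal pieces and apply this bound to each piece:

$$|E_g\hat L-E_f\hat L|\le nS\,(e^{\delta^2/n^2}-1)^{1/2}\longrightarrow S\delta\qquad(n\to\infty).$$

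Hence $|Lg-Lf|\le 2B+S\delta$, which gives (7). □

**Lemma 2.** *Suppose that $0<\omega(\varepsilon)<\infty$. There is a number $\rho=\rho(\varepsilon)\in[0,1]$, not depending on $\sigma$, and an affine estimator with*

$$2B\le(1-\rho)\,\omega(\varepsilon),\qquad \frac{\varepsilon}{\sigma}S=\rho\,\omega(\varepsilon). \tag{8}$$

**Proof.** In $L_2\times\mathbb R$, consider the convex sets

$$G=\{(h,Lh):h\in\mathcal F-\mathcal F\},\qquad U=\{(u,t):\|u\|_2<\varepsilon,\ t>\omega(\varepsilon)\}.$$

The set $U$ is open, and it is disjoint from $G$ by (2). Write the separating functional as $\Phi(u,t)=\alpha t-\langle\psi,u\rangle$. Comparing $(0,0)\in G$ with $(0,2\omega(\varepsilon))\in U$ shows that $\alpha>0$, so we may rescale to $\alpha=1$. Taking the infimum of $\Phi$ over $U$ gives

$$Lh-\langle\psi,h\rangle\le\omega(\varepsilon)-\varepsilon\|\psi\|_2\qquad\text{for all }h\in\mathcal F-\mathcal F. \tag{9}$$

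Set $\rho=\varepsilon\|\psi\|_2/\omega(\varepsilon)$. The case $h=0$ shows that $\rho\le1$. By (9), the values $Lf-\langle\psi,f\rangle$, $f\in\mathcal F$, lie in an interval of length $(1-\rho)\omega(\varepsilon)$. If $c$ is its midpoint, then $c+\int\psi\,dY$ satisfies (8). □

**Proof of Theorem 1.** We first show that $\rho(\varepsilon)\to r$ as $\varepsilon\to0$. Apply Lemma 1, with $y\varepsilon$ in place of $\varepsilon$, to the estimator in (8). This gives

$$\frac{\omega(y\varepsilon)}{\omega(\varepsilon)}\le1+\rho(\varepsilon)(y-1)\qquad\text{for all }y>0. \tag{10}$$

Any limit point $\rho_0$ of $\rho(\varepsilon)$ therefore satisfies $y^r\le1+\rho_0(y-1)$ for all $y>0$. The two sides agree at $y=1$, so their derivatives agree there, and $\rho_0=r$.

Now fix $x>0$ and take $\varepsilon=2\sigma x$, so that (7) reads $\frac12\omega(\varepsilon)\le B+xS$. Since $B+xS$ is at most $(1+x^2)^{1/2}(B^2+S^2)^{1/2}$ and at most $(1+x)\max(B,S)$,

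$$R_A^\star(\sigma)\ge\frac{\omega^2(\varepsilon)}{4(1+x^2)},\qquad R_N^\star(\sigma)\ge\frac{\omega^2(\varepsilon)}{4(1+x)^2}.$$

In the other direction, the estimator in (8) shows that

$$R_A^\star(\sigma)\le\frac{\omega^2(\varepsilon)}4\left\{(1-\rho(\varepsilon))^2+\frac{\rho^2(\varepsilon)}{x^2}\right\}.$$

Divide these three bounds by $\omega^2(2\sigma)/4$ and let $\sigma\to0$. As $\omega(\varepsilon)/\omega(2\sigma)\to x^r$ and $\rho(\varepsilon)\to r$, we obtain

$$\frac{x^{2r}}{1+x^2}\le\liminf_{\sigma\to0}\frac{4R_A^\star(\sigma)}{\omega^2(2\sigma)}\le\limsup_{\sigma\to0}\frac{4R_A^\star(\sigma)}{\omega^2(2\sigma)}\le x^{2r}\left\{(1-r)^2+\frac{r^2}{x^2}\right\} \tag{11}$$

and

$$\frac{x^{2r}}{(1+x)^2}\le\liminf_{\sigma\to0}\frac{4R_N^\star(\sigma)}{\omega^2(2\sigma)}. \tag{12}$$

If $0<r<1$, choose $x^2=r/(1-r)$. Both ends of (11) then equal $\kappa_r$, which proves (5).

If $r=0$ or $r=1$, the right end of (11) equals 1. The left side of (12) tends to 1 as $x\to0$ when $r=0$, and as $x\to\infty$ when $r=1$. Since $R_N^\star\le R_A^\star$, both (5) and (6) follow. □

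**Remark 1.** Cai and Low define regularity by the existence of the limits in (4), and deduce their form from concavity and Karamata's theory. The form also follows from (10).

Let $\omega$ be positive and finite near zero, and put $\phi(y)=\limsup_{\varepsilon\to0}\omega(y\varepsilon)/\omega(\varepsilon)$. Suppose that the limits exist, and let $r\in[0,1]$ be any limit point of $\rho(\varepsilon)$. Then (10) gives $\phi(y)\le1+r(y-1)$ for all $y>0$. Hence

$$\phi(y)\le\phi(y^{1/n})^n\le\{1+r(y^{1/n}-1)\}^n\longrightarrow y^r\qquad(n\to\infty).$$

Also $\liminf_{\varepsilon\to0}\omega(y\varepsilon)/\omega(\varepsilon)=1/\phi(1/y)\ge y^r$, so (4) holds.

The same lines apply if, instead of the existence of the limits, one assumes that $\rho(\varepsilon)\to r$. Thus $\omega$ is regular with exponent $r$ if and only if $\rho(\varepsilon)\to r$.

### 2.2. Bias-variance tradeoffs

The second theorem of Cai and Low also follows from (7). In this subsection $B_\sigma$ and $S_\sigma$ refer to an estimator $\hat L_\sigma$ used at noise level $\sigma$, and all limits are as $\sigma\to0$.

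**Theorem 2** [Cai and Low (2003)]. *Assume the conditions of Theorem 1, and let $0<\lambda<\infty$.*

*(i) For any estimators with $\limsup S_\sigma^2/\omega^2(2\sigma)\le\lambda$,*

$$\liminf\frac{B_\sigma^2}{\omega^2(2\sigma)}\ge\begin{cases}\dfrac{(1-r)^2}{4}\left(\dfrac{r^2}{4\lambda}\right)^{r/(1-r)},&0<r<1,\\[2mm] 1/4,&r=0,\\ \infty,&r=1\text{ and }\lambda<1/4.\end{cases} \tag{13}$$

*(ii) For any estimators with $\limsup B_\sigma^2/\omega^2(2\sigma)\le\lambda$,*

$$\liminf\frac{S_\sigma^2}{\omega^2(2\sigma)}\ge\begin{cases}\dfrac{r^2}{4}\left(\dfrac{(1-r)^2}{4\lambda}\right)^{(1-r)/r},&0<r<1,\\[2mm] \infty,&r=0\text{ and }\lambda<1/4,\\ 1/4,&r=1.\end{cases} \tag{14}$$

*(iii) For affine estimators with maximum risk $R_A^\star(\sigma)(1+o(1))$,*

$$\lim\frac{B_\sigma^2}{S_\sigma^2}=\frac{1-r}{r}, \tag{15}$$

*where the right side is $\infty$ for $r=0$.*

The case $\lambda=0$ of (i) and (ii) follows by letting $\lambda$ decrease to zero.

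**Proof.** Put $a_\sigma=2B_\sigma/\omega(2\sigma)$ and $b_\sigma=2S_\sigma/\omega(2\sigma)$. For each fixed $x>0$, Lemma 1 with $\varepsilon=2\sigma x$ gives

$$x^r+o(1)\le a_\sigma+b_\sigma x. \tag{16}$$

In (i), it follows that $\liminf a_\sigma\ge x^r-2\lambda^{1/2}x$. To obtain (13), take $x^{1-r}=r/(2\lambda^{1/2})$ if $0<r<1$, let $x\to0$ if $r=0$, and let $x\to\infty$ if $r=1$.

In (ii), it follows that $\liminf b_\sigma\ge(x^r-2\lambda^{1/2})/x$. To obtain (14), take $x^r=2\lambda^{1/2}/(1-r)$ if $0<r<1$, and use the same two limits otherwise.

In (iii), Theorem 1 gives $a_\sigma^2+b_\sigma^2\to\kappa_r$. Every limit point $(a,b)$ of the bounded family $(a_\sigma,b_\sigma)$ therefore satisfies $a^2+b^2=\kappa_r$ and $x^r\le a+bx$ for all $x>0$. If $0<r<1$, then at $x^2=r/(1-r)$,

$$\kappa_r(1+x^2)=x^{2r}\le(a+bx)^2\le(a^2+b^2)(1+x^2)=\kappa_r(1+x^2).$$

Equality in the Cauchy–Schwarz inequality forces $b=ax$. If $r=0$, letting $x\to0$ gives $a\ge1$, so $(a,b)=(1,0)$. If $r=1$, letting $x\to\infty$ gives $b\ge1$, so $(a,b)=(0,1)$. In every case $(a^2,b^2)=((1-r)\kappa_r,\,r\kappa_r)$, and (15) follows. □

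## 3. Examples

We illustrate Lemma 2 for $Lf=f(0)$, with classes similar to those in Cai and Low (2003). The kernel that arises is of the type found by Sacks and Ylvisaker (1978). Let $m$ be continuous and strictly increasing on $[0,1/2]$ with $m(0)=0$. Let $\mathcal F$ consist of the measurable $f$ with $|f(t)-f(0)|\le m(|t|)/2$ for all $t$. For $0<\tau\le m(1/2)$, put

$$h_\tau(t)=(\tau-m(|t|))_+,\qquad \varepsilon=\|h_\tau\|_2,\qquad \psi=h_\tau\Big/\int h_\tau .$$

As $\tau$ decreases to zero, $\varepsilon$ decreases continuously to zero. Every $h\in\mathcal F-\mathcal F$ satisfies

$$Lh-\langle\psi,h\rangle\le\int\psi(t)\,m(|t|)\,dt=\tau-\langle\psi,h_\tau\rangle=\tau-\varepsilon\|\psi\|_2 .$$

Thus $\omega(\varepsilon)\le\tau$, and equality holds because $\pm h_\tau/2\in\mathcal F$. The last display is therefore (9). Integrating over the level sets of $h_\tau$ gives

$$\rho(\varepsilon)=\frac{\int h_\tau^2}{\tau\int h_\tau}=\frac{2\int_0^1(1-u)\,m^{-1}(\tau u)\,du}{\int_0^1m^{-1}(\tau u)\,du}. \tag{17}$$

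By Remark 1, if (17) converges as $\tau\to0$, then $\omega$ is regular and the limit is its exponent. For $\alpha>0$, the following three choices cover the three regimes of Theorem 1.

1. If $m(t)=t^\alpha$, then (17) equals $2\alpha/(2\alpha+1)$ for every $\tau$, so $r=2\alpha/(2\alpha+1)$.
2. If $m(t)=\exp(-t^{-\alpha})$, then $m^{-1}(\tau u)/m^{-1}(\tau)\to1$ boundedly for $0<u\le1$. Hence (17) tends to 1, and $r=1$.
3. If $m(t)=(\ln(1/t))^{-\alpha}$, then $m^{-1}(\tau u)/m^{-1}(\tau v)\to0$ for $0<u<v<1$. The increasing weight $m^{-1}(\tau u)$, once normalized, concentrates at $u=1$. Hence (17) tends to 0, and $r=0$.

In the last two cases Theorem 1 shows that affine estimators are asymptotically minimax among all estimators.
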